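\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xb}{\overline{x}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sg}{\mathfrak{S}}

\title{Convex PCA of optimal transport maps:\\ rigidity, exact limits and inconsistency}
\author{Claude}
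\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex PCA approximates data by low dimensional convex sets which pass through the mean and stay inside a convex state space. For distributions on the line it is Wasserstein geodesic PCA, and for distributions on $\R^d$ the natural state space is the cone of Brenier maps. Campbell and Wong proved consistency for finite dimensional state spaces, and left open both the infinite dimensional case and the extension to multivariate distributions. We show that for $d\geq 2$ convex PCA of point clouds solves a different problem in the limit, however large the clouds are. We identify this problem exactly for the first component and every population law. For standardized data, under either of two natural hypotheses, the $k$-dimensional component is consistent if and only if the population component projects the data onto at most $k+1$ points. The first principal direction can be asymptotically almost orthogonal to the true one. The cause is a rigidity property of the sample mean. On the line, we prove that nested Wasserstein geodesic PCA is inconsistent under i.i.d.\ sampling, already at the second component. Finally, we give a polyhedral relaxation of global convex PCA which is consistent in every dimension.
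\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the large sample behaviour of {\it convex principal component analysis} (CPCA) when each observation is a probability distribution, represented by an optimal transport map. An example shows what can happen. Consider centred Gaussian distributions in the plane, spread uniformly along a Wasserstein geodesic which stretches one axis and shrinks the other at the same rate. The first convex principal component of this population contains the geodesic and explains all of the variation. Now draw $N$ of these distributions, observe $m$ points from each, and apply CPCA to the resulting point clouds. As $N$ and $m$ tend to infinity, at any relative rate, the first component converges to the {\it middle half} of the geodesic, and the proportion of explained variation converges to $1/2$.

CPCA was introduced by \citet{BGKL17} in order to define geodesic PCA (GPCA) in the Wasserstein space of an interval. \citet{CW22} found a gap in the original proof of consistency. They closed it, for both the global and the nested version, when the Hilbert space is finite dimensional and the reference point is interior. The first two directions for future research in their Section 7 are consistency in infinite dimensions and the extension to distributions on $\R^d$, where the transport maps are gradients of convex functions. We address the two together. In both, the requirement that the components contain the sample mean makes CPCA depend on microscopic features of that mean which the Hilbert norm does not see.

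\subsection{Main contributions and organization of the paper}

Section \ref{sec:CPCA} formulates CPCA on the cone of Brenier maps. In Section \ref{sec:rigidity} we prove that the mean of $N$ maps onto random point clouds in dimension $d\geq2$ is almost surely rigid. Up to translations, the only way to split it into two Brenier maps is to reweight the $N$ observations. The number of degrees of freedom is therefore $N+d$, whatever the size of the clouds.

The main results are in Section \ref{sec:limit}. Theorem \ref{thm:limit} gives the limit of the first component for every population law with finite second moment. Theorem \ref{thm:criterion} treats every dimension $k$ and shows that consistency is exceptional: under its hypotheses it holds precisely when CPCA of the population degenerates to $(k+1)$-means clustering. We then solve the example above and determine the worst possible loss. We also show that the failure persists when the observations are exactly i.i.d.

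In Section \ref{sec:line} we return to the compact interval. Theorem \ref{thm:line} shows that nested Wasserstein GPCA is inconsistent for a simple mixture of one-point and two-point distributions. Thus the infinite dimensional analogue of Theorem 3.3 of \citet{CW22} is false in the very space for which CPCA was designed.

Section \ref{sec:repair} gives a consistent replacement for global CPCA in the form of a finite dimensional polyhedral problem. Section \ref{sec:conclusion} lists the questions that remain. All proofs are in the Appendix.

\subsection{Related literature}

Algorithms for GPCA on the line were developed by \citet{CSBCP18}, \citet{PB22} and \citet{CW22}. In higher dimensions, \citet{WSBOR13} proposed to represent distributions by transport maps from a fixed reference and to apply unconstrained PCA. See \citet{XZKC26} for recent statistical theory of PCA in the tangent space. Intrinsic versions of GPCA, which use the curved Wasserstein metric, are studied by \citet{SC15} and \citet{VCLK25}. Our negative results do not concern these unconstrained or intrinsic multivariate methods. A different contrast between transport maps in one and two dimensions, concerning their convex hulls, appears in \citet{WMAM24}.

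The geometric idea behind the rigidity is classical. Polytopes with triangular two-dimensional faces are Minkowski indecomposable \citep{S63}, and the summands of a polytope are described by linear relations among its edge lengths \citep{M74}. Correspondingly, extreme convex functions are dense when $d\geq2$ \citep{J74,B78}. Theorem \ref{thm:rigidity} adapts these arguments to sums of many functions. In numerical analysis, \citet{CL01} showed that convex piecewise linear functions on regular meshes cannot approximate all convex functions. Our obstruction is different, since here the data and their mean do converge, and it is the set of segments through the mean which does not. To our knowledge, its statistical consequences have not been identified before.

\section{Convex PCA of transport maps}\label{sec:CPCA}

We follow the notation of \citet{CW22}. Let $X$ be a closed convex subset of an infinite dimensional separable Hilbert space $H$. Write $\dist(x,C)$ for the distance to a closed convex set $C$ and $\Pi_C$ for the projection onto it. Let $\mu$ be a law on $X$ with finite second moment, and let $\x\sim\mu$. We denote its mean by $\xb$, its covariance operator by $\Sigma$ and its total variation by $TV=\E\|\x-\xb\|^2$, which we assume is positive. Let $L$ be the closed linear span of $\mathrm{supp}(\mu)-\xb$. The mean of a law $\mu_n$ is written $\xb_n$.

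\begin{definition}[Convex PCA]
Let $CC_{\xb,k}(X)$ consist of the closed convex sets $C\subset X$ with $\xb\in C$ and $\dim C\leq k$. Put
\[
J(C;\mu)=\E\,\dist^2(\x,C),\qquad V_k(\mu)=\inf_{C\in CC_{\xb,k}(X)}J(C;\mu).
\]
A minimizer is called a global convex principal component (CPC) of order $k$. Nested CPCs $C_1\subset C_2\subset\cdots$ are obtained by minimizing $J(\cdot;\mu)$ successively over those $C\in CC_{\xb,k}(X)$ which contain $C_{k-1}$, starting from $C_0=\{\xb\}$. The proportion of explained variation is $EV(C;\mu)=\E\|\Pi_C\x-\xb\|^2/TV$.
\end{definition}

Global CPCs always exist (Lemma \ref{lem:compact}). For $k=1$ the two notions agree, and we speak of a {\it first} CPC. Let $\W$ be the $2$-Wasserstein distance between laws on $H$. Since $\dist(\cdot,C)$ is $1$-Lipschitz,
\begin{equation}\label{eq:lip}
|J(C;\mu_n)^{1/2}-J(C;\mu)^{1/2}|\leq\W(\mu_n,\mu)\quad\text{for every }C.
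\end{equation}
Suppose $\W(\mu_n,\mu)\to0$. By \eqref{eq:lip}, the population risk of the global CPCs of $\mu_n$ tends to $V_k(\mu)$ if and only if $V_k(\mu_n)\to V_k(\mu)$. We call this property {\it consistency}.

Any closed convex set of dimension at most $k$ containing $\xb_n$ can be written as
\begin{equation}\label{eq:frame}
C_n=\xb_n+U_n\Theta_n,
\end{equation}
where $U_n:\R^k\to H$ is a linear isometry and $\Theta_n\subset\R^k$ is closed, convex and contains $0$. We say that $C_n$ {\it converges} to $C=\xb+U\Theta$ if such representations can be chosen with $U_n\to U$ in norm and $\Theta_n\to\Theta$ in the sense of Kuratowski. Then $\Pi_{C_n}\to\Pi_C$ pointwise, so $J(C_n;\mu_n)\to J(C;\mu)$ and $EV(C_n;\mu_n)\to EV(C;\mu)$.

\medskip

In Sections \ref{sec:rigidity} and \ref{sec:limit}, the reference measure $\rho$ is the standard Gaussian distribution on $\R^d$, and
\[
H=L^2(\rho;\R^d),\qquad X=\{\nabla\varphi\in H:\ \varphi:\R^d\to\R\text{ is convex}\}.
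\]
This is a closed convex cone. It contains the constant maps, which we identify with $\R^d$. By the theorem of \citet{B91}, each $\PP\in\mathcal P_2(\R^d)$ is the image of $\rho$ under a unique $T_\PP\in X$. The correspondence $\PP\mapsto T_\PP$ is a homeomorphism, by the stability of optimal maps \citep[Corollary 5.23]{V09} and the convergence of second moments. Segments of $X$ are the generalized geodesics with base $\rho$ of \citet{AGS08}. For $d=1$ the correspondence is an isometry, and CPCA on $X$ is Wasserstein GPCA.

\section{Rigidity of the sample mean}\label{sec:rigidity}

Let $d\geq2$. Call a convex function on $\R^d$ {\it polyhedral} if it is not affine and is locally a maximum of finitely many affine functions. Its maximal domains of affinity, the {\it cells}, form a polyhedral complex. The faces of dimension $d-1$ are called {\it walls} and those of dimension $d-2$ {\it ridges}. If $\PP$ has finitely many atoms, and at least two, then the potential of $T_\PP$ is polyhedral with one cell for each atom.

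\begin{definition}[General position]\label{def:general}
Maps $\nabla\varphi_1,\ldots,\nabla\varphi_N\in X$ are in general position if the $\varphi_i$ are polyhedral and the following hold. A set of negative dimension is understood to be empty.
\begin{itemize}
\item[(G1)] Each ridge of $\varphi_i$ lies in exactly three cells of $\varphi_i$, and no cell is a slab between two parallel hyperplanes.
\item[(G2)] For $i\neq j$, each wall of $\varphi_j$ meets each wall of $\varphi_i$ in dimension at most $d-2$, and each ridge of $\varphi_i$ in dimension at most $d-3$.
\item[(G3)] Walls of three different functions meet in dimension at most $d-3$.
\end{itemize}
\end{definition}

\begin{theorem}[Rigidity]\label{thm:rigidity}
Let $x_1,\ldots,x_N$ be in general position and let $\xb=\sum_ip_ix_i$ with all $p_i>0$.
\begin{itemize}
\item[(i)] If $\xb+v$ and $\xb-v$ belong to $X$, then $v\in\mathrm{span}\{x_1,\ldots,x_N\}+\R^d$.
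\item[(ii)] For $w\in\R^N$ and $c\in\R^d$, we have $\sum_iw_ix_i+c\in X$ if and only if all $w_i\geq0$.
\end{itemize}
\end{theorem}

So a convex subset of $X$ with $\xb$ in its relative interior consists of translates of non-negative combinations of the data. Part (i) has no analogue for $d=1$, where each jump of a non-decreasing function can be rescaled separately.

\begin{theorem}[Point clouds are in general position]\label{thm:generic}
Let $d\geq2$. For $i=1,\ldots,N$ let $\PP_i=\sum_{j=1}^{m_i}q_{ij}\delta_{y_{ij}}$, where $m_i\geq3$ and the weights $q_{ij}>0$ are deterministic. Suppose the vectors $(y_{i1},\ldots,y_{im_i})$ are independent over $i$ and each has a Lebesgue density. Then $T_{\PP_1},\ldots,T_{\PP_N}$ are almost surely in general position.
\end{theorem}

The planar case needs care, because the positions of the walls are determined implicitly by the weights. We handle it with a discrete maximum principle.

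\begin{condition}\label{cond:data}
We have $d\geq2$, each $\mu_n$ is supported on finitely many maps in general position, and $\W(\mu_n,\mu)\to0$.
\end{condition}

\begin{example}\label{ex:sampling}
Let $\PP$ be a random absolutely continuous distribution with $\E\int|y|^2\,\mathrm d\PP<\infty$, and let $\mu$ be the law of $T_\PP$. Draw $N$ independent copies of $\PP$, replace each by the empirical measure of $m$ independent points, and form the empirical law of the $N$ transport maps. These maps are in general position by Theorem \ref{thm:generic}. As $m\to\infty$, each converges in mean square to the map it replaces, by continuity of $\PP\mapsto T_\PP$ and uniform integrability of empirical second moments. Hence Condition \ref{cond:data} holds, with convergence in probability, whenever $N,m\to\infty$. By passing to subsequences, the results below then hold in probability.

The condition also covers fixed $N$ with $m\to\infty$, where $\mu$ is the empirical law of the exact maps, and fixed $m\geq3$ with $N\to\infty$, where $\mu$ is the law of the map onto one cloud.
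\end{example}

\section{Asymptotics for multivariate distributions}\label{sec:limit}

\subsection{The limit of the first component}

Theorem \ref{thm:rigidity} suggests the following population objects.

\begin{definition}[Reweighting sets]\label{def:reweight}
Let $a:X\to\R^k$ be bounded and measurable, and let $c:\R^k\to\R^d$ be linear. Put $\Theta_a=\{\theta\in\R^k:1+\langle a(\x),\theta\rangle\geq0\text{ a.s.}\}$. The closure of
\[
\big\{\E\big[(1+\langle a(\x),\theta\rangle)\,\x\big]+c\theta:\ \theta\in\Theta_a\big\}
\]
is called a reweighting set of order $k$ for $\mu$. It belongs to $CC_{\xb,k}(X)$. We let $\Sg(\mu)$ be the family of those $C\in CC_{\xb,1}(X)$ which either have $\xb$ as an endpoint or lie in a reweighting set of order one.
\end{definition}

For $k=1$ there is a simpler description. Let $y\neq y'$ and $\xb=ty+(1-t)y'$ with $0<t<1$. Then $[y,y']$ lies in a reweighting set of order one if and only if
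\begin{equation}\label{eq:zonoid}
ty=\E[h(\x)\,\x]+c\quad\text{for some measurable }h:X\to[0,1]\text{ and some }c\in\R^d.
\end{equation}
Indeed, if $y$ and $y'$ have parameters $\theta$ and $\theta'$, take $h=t(1+\theta a)$, so that $1-h=(1-t)(1+\theta'a)$. Conversely take $a=h/t-1$. The vectors $\E[h(\x)\x]$ form the {\it zonoid} of $\mu$ \citep[see][]{KM98}.

\begin{theorem}[Limit of the first component]\label{thm:limit}
Under Condition \ref{cond:data},
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}V_1(\mu_n)=\widetilde V(\mu):=\min_{C\in\Sg(\mu)}J(C;\mu).
\end{equation}
If $C_n$ is a first CPC of $\mu_n$, then every subsequence of $(C_n)$ has a further subsequence which converges to a minimizer in \eqref{eq:limit}. Moreover,
\begin{equation}\label{eq:half}
\tfrac12\big(TV-V_1(\mu)\big)\leq TV-\widetilde V(\mu)\leq TV-V_1(\mu).
\end{equation}
\end{theorem}

The limit depends only on $\mu$, and not on the way the data were discretized. It is the intended one exactly when some first CPC of $\mu$ belongs to $\Sg(\mu)$.

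\subsection{A criterion for consistency}

Translations and dilations of $\xb$ are always available in Definition \ref{def:reweight}, so pure location-scale variation causes no difficulty. We set it aside by calling $\mu$ {\it transversal} if
\[
\alpha\xb+c\in L\text{ with }\alpha\in\R,\ c\in\R^d\quad\Longrightarrow\quad\alpha=0\text{ and }c=0.
\]
This holds whenever the distributions have been standardized to have the same mean and the same scale $\langle T_\PP,\Id\rangle>0$, for then $L$ is orthogonal to $\R^d$ and to $\Id$. Randomly rotated copies of a centred distribution are an example.

\begin{theorem}[Consistency is exceptional]\label{thm:criterion}
Assume Condition \ref{cond:data}. Let $k\geq1$, and let $\mu$ be transversal with $\dim L\geq k$. Suppose that one of the following holds.
\begin{itemize}
\item[(A)] (Inactive constraints) The $k$-th eigenvalue of $\Sigma$ exceeds the next one, and the projection of $\x$ onto the $k$-dimensional Euclidean principal affine subspace lies in $X$ almost surely.
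\item[(B)] (Regular maps) For some $\kappa\geq1$, almost surely $\x=\nabla\varphi$ satisfies $\int\x\,\mathrm d\rho=0$ and $\kappa^{-1}I\preceq\nabla^2\varphi\preceq\kappa I$. In addition, every global CPC of order $k$ of $\mu$ has $\xb$ in its relative interior.
\end{itemize}
If $\mu$ has a global CPC $C$ of order $k$ for which $\Pi_C\x$ takes at most $k+1$ values, then $V_k(\mu_n)\to V_k(\mu)$. Otherwise,
\[
\liminf_{n\to\infty}V_k(\mu_n)>V_k(\mu).
\]
\end{theorem}

In case (A) the constraint plays no role for the population, and Euclidean PCA of the maps is consistent. Yet imposing the constraint on the sample destroys consistency of the first component unless the first principal score takes only two values.

\begin{remark}
The failure is not due to the lack of compactness of $X$. If $X$ is replaced by a smaller closed convex set containing the data and a population CPC, then $V_k(\mu)$ is unchanged and $V_k(\mu_n)$ can only increase.
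\end{remark}

\subsection{Gaussian examples}

For a positive definite matrix $A$, the map onto $N(0,A^2)$ is $z\mapsto Az$, which we identify with $A$. The inner product of $H$ becomes the Frobenius product. The first proposition is the example of the Introduction. Its matrices commute, so the distributions lie on a true Wasserstein geodesic.

\begin{proposition}[Half of a geodesic]\label{prop:geodesic}
Let $B\neq0$ be symmetric and traceless, with operator norm less than $1$. Let $\mu$ be the law of $I+sB$, where $s$ is uniform on $[-1,1]$, so that $V_1(\mu)=0$. Under Condition \ref{cond:data}, any first CPCs $C_n$ of $\mu_n$ converge to $\{I+sB:|s|\leq\frac12\}$, and $EV(C_n;\mu_n)\to\frac12$.
\end{proposition}

The error is not limited to the length of the component. The next result shows that its direction can be wrong as well, and that the constant $\frac12$ in \eqref{eq:half} is optimal.

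\begin{proposition}[A wrong direction]\label{prop:direction}
For each $\epsilon>0$ there is a law $\mu$ on four centred Gaussian distributions, with a first convex principal direction $\mathbf p$ that is unique up to sign, such that $TV-\widetilde V(\mu)\leq(\frac12+\epsilon)(TV-V_1(\mu))$. Under Condition \ref{cond:data}, the unit directions $\mathbf p_n$ of any first CPCs of $\mu_n$ satisfy $\limsup_n|\langle\mathbf p_n,\mathbf p\rangle|\leq\epsilon$.
\end{proposition}

In these examples the observed maps only approximate draws from $\mu$. Exact sampling does not help.

\begin{proposition}[Exact i.i.d.\ sampling]\label{prop:iid}
For each $d\geq2$ and $\epsilon>0$ there is a law $\mu$ on $X$ with $V_1(\mu)\leq\epsilon\,TV$ whose i.i.d.\ empirical measures $\mu_N$ satisfy $\lim_NV_1(\mu_N)\geq TV/9$ almost surely.
\end{proposition}

\section{Nested Wasserstein GPCA on an interval}\label{sec:line}

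In this section $H=L^2(0,1)$, and $X$ is the compact convex set of non-decreasing functions from $(0,1)$ to $[-3,3]$. Through quantile functions, $X$ is isometric to the Wasserstein space of $[-3,3]$. This is the setting of Section 5 of \citet{CW22}.

Fix $0<\delta<1/100$. Let $\sigma$, $b$ and $\xi$ be independent and uniform on $\{-1,1\}$, $\{0,1\}$ and $[\frac12-\delta,\frac12+\delta]$ respectively. Let $\mu$ be the law of
\begin{equation}\label{eq:line}
\x=(2-b)\sigma+b\,g_\xi,\qquad g_\xi=\mathbf 1_{(\xi,1)}-(1-\xi).
\end{equation}
Thus an observation is either a point mass at $\pm2$, or a two-point distribution with mean $\pm1$ and slightly random weights.

\begin{theorem}[Inconsistency of nested GPCA]\label{thm:line}
Let $\mu_N$ be the empirical measure of $N$ i.i.d.\ draws from \eqref{eq:line}.
\begin{itemize}
\item[(i)] Every second nested CPC $C_2$ of $\mu$ satisfies $J(C_2;\mu)\leq\delta/4$.
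\item[(ii)] Almost surely $V_1(\mu_N)\to V_1(\mu)$.
\item[(iii)] Almost surely, for all large $N$, every closed convex set $C\subset X$ of dimension at most two which contains a first CPC of $\mu_N$ satisfies $J(C;\mu)\geq1/400$.
\end{itemize}
In particular, no Hausdorff accumulation point of the empirical second nested CPCs is a second nested CPC of $\mu$.
\end{theorem}

Part (iii) applies however the second direction is chosen, so it also covers the plane sections produced by the sequential algorithm of \citet{CW22}. The mechanism is as follows. The first empirical direction converges in $H$ to a pure translation. However, it enlarges the jumps contributed by observations of mean $1$ and shrinks those contributed by observations of mean $-1$. The two effects cancel in norm, while monotonicity has to hold at each jump separately.

\section{A consistent polyhedral relaxation}\label{sec:repair}

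The gap in \citet{BGKL17} is that a population component, translated by $\xb_n-\xb$, may leave $X$ \citep[Remark A.3]{CW22}. Section \ref{sec:limit} shows that no other construction can replace this translation in general. The remedy is to make room for it.

Let $X\subsetneq H$ be any closed convex set, and write $X=\bigcap_{j\geq1}\{x:\langle f_j,x\rangle\geq\beta_j\}$ with $\|f_j\|=1$. For the cone of Brenier maps one may use the cyclical monotonicity inequalities $\sum_l\langle x^\epsilon(z_l),z_l-z_{l+1}\rangle\geq0$. Here $x^\epsilon(z)$ is the Lebesgue average of $x$ over the ball of rational radius $\epsilon$ about $z$, and $(z_l)$ is a finite cycle of rational points. Define
\[
X_n=\{x\in H:\ \langle f_j,x\rangle\geq\beta_j-r_n\text{ for }j=1,\ldots,M_n\}.
\]

\begin{theorem}[Consistency after relaxation]\label{thm:repair}
Let $\mu_n$ and $\mu$ be laws on $X$ with $\W(\mu_n,\mu)\to0$. Suppose $M_n\to\infty$, $r_n\to0$ and $r_n>\|\xb_n-\xb\|$ for large $n$. Let $C_n$ be a global CPC of order $k$ of $\mu_n$ in the state space $X_n$. Then $J(C_n;\mu)\to V_k(\mu)$. If $\dim L\geq k$, every subsequence of $(C_n)$ has a further subsequence converging to a global CPC of $\mu$ in $X$.
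\end{theorem}

For $n$ i.i.d.\ observations, any $r_n\to0$ with $\sqrt n\,r_n\to\infty$ is admissible with probability tending to one. For a finite sample, the orthogonal projection onto the span of the data and $f_1,\ldots,f_{M_n}$ maps $X_n$ into itself and does not increase $J$. The relaxed problem is therefore finite dimensional and polyhedral, with a strictly feasible reference point. For $k=1$ it has exactly the form treated in Section 4 of \citet{CW22}. The price is that the components are only guaranteed to lie in $X$ in the limit.

\section{Conclusion and discussion}\label{sec:conclusion}

The finite dimensional consistency theorems for CPCA do not extend to transport maps. For multivariate point clouds the first component converges to the solution of \eqref{eq:limit}, and on the line nesting can spoil the second component. A vanishing relaxation of the constraints restores consistency of the global problem. We close with three questions.

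\begin{itemize}
\item[(i)] For $k\geq2$, Lemma \ref{lem:sets} describes the $k$-dimensional limit sets which have $\xb$ in their relative interior. We have not determined which sets with $\xb$ on their relative boundary can occur. This would be needed for a formula like \eqref{eq:limit} for all $k$.
\item[(ii)] Theorem \ref{thm:rigidity} uses that the reference measure has full support. For a reference on a bounded domain the walls of one map may form several connected pieces, which can be reweighted separately. This case is not covered here.
\item[(iii)] Theorem \ref{thm:repair} concerns global components. We do not know whether some relaxation, tuned without knowledge of $\mu$, is consistent for all nested components.
\end{itemize}

\appendix
\section{Proofs}

\subsection{Preliminary results}

\begin{lemma}\label{lem:compact}
Let $\W(\mu_n,\mu)\to0$ and let $C_n$ be as in \eqref{eq:frame}. Along a subsequence, $U_n$ converges weakly to a linear map $U$ of norm at most one, and $\Theta_n$ converges to a closed convex set $\Theta\ni0$. Let $C$ be the closure of $\xb+U\Theta$, and put $s=U^*(\x-\xb)$ and $\theta_\x=\Pi_\Theta s$. Along this subsequence,
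\begin{equation}\label{eq:compact}
\lim_nJ(C_n;\mu_n)=\E\|\x-\xb-U\theta_\x\|^2+\E\big[|\theta_\x|^2-\|U\theta_\x\|^2\big]\geq J(C;\mu).
\end{equation}
Each point of $\xb+U\Theta$ is a weak limit of points of $C_n$. In particular, $C\in CC_{\xb,k}(X)$ if all $C_n\subset X$.
\end{lemma}

\begin{proof}
The subsequence exists by weak compactness of the unit ball and compactness of Kuratowski convergence in $\R^k$. With $s_n=U_n^*(\x-\xb_n)$ we have $s_n\to s$, and
\[
\dist^2(\x,C_n)=\|\x-\xb_n\|^2-|s_n|^2+\dist^2(s_n,\Theta_n)\longrightarrow\|\x-\xb\|^2-2\langle s,\theta_\x\rangle+|\theta_\x|^2.
\]
The left side is at most $\|\x-\xb_n\|^2$, so dominated convergence and \eqref{eq:lip} give \eqref{eq:compact}. If $\theta_n\in\Theta_n$ tends to $\theta$, then $\xb_n+U_n\theta_n$ tends weakly to $\xb+U\theta$. Finally, $X$ is weakly closed.
\end{proof}

Taking $\mu_n=\mu$ shows that global CPCs exist. In general the lemma gives
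\begin{equation}\label{eq:lsc}
\liminf_nV_k(\mu_n)\geq V_k(\mu).
\end{equation}
The next observation is a variant of Lemma A.7 of \citet{CW22}.

\begin{lemma}\label{lem:span}
Let $\dim L\geq k$ and let $C$ be a global CPC of order $k$. Then no subspace of dimension less than $k$ contains $\Pi_C\x-\xb$ almost surely.
\end{lemma}

\begin{proof}
If $F$ were such a subspace, $C'=C\cap(\xb+F)$ would also be optimal. There is a point $y\in\mathrm{supp}(\mu)\setminus C'$. The closed convex hull of $C'$ and $y$ belongs to $CC_{\xb,k}(X)$ and is strictly closer than $C'$ to every point near $y$. This contradicts optimality.
\end{proof}

\subsection{Proofs from Section \ref{sec:rigidity}}

\subsubsection{Proof of Theorem \ref{thm:rigidity}}

Write $x_i=\nabla\varphi_i$. By (G2), each $\varphi_i$ has a wall with a relative interior point lying on no wall of the other functions. There the normal derivative of $\sum_jw_j\varphi_j$ jumps by a positive multiple of $w_i$. Convexity therefore forces $w_i\geq0$, which proves (ii).

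For (i), put $\Phi=\sum_ip_i\varphi_i$. We have $(\xb+v)/2=\nabla f$, where $f$ and $\Phi-f$ are both convex. On each cell of $\Phi$ the function $f$ is convex and concave, hence affine. By (G2), each wall of $\Phi$ lies in a wall of exactly one $\varphi_i$. Since $f$ is continuous, the jump of $\nabla f$ across this wall is normal to it. So it is a scalar multiple of the jump of $\nabla\varphi_i$, and we call the scalar the {\it weight} of the wall. Along a small loop around a ridge of $\Phi$, the jumps of $\nabla f$ add up to zero. We use this to show that the weight depends only on $i$.

\medskip\noindent{\it Step 1: The weight is constant along each wall $W$ of $\varphi_i$.} The wall $W$ is tiled by walls of $\Phi$. Any two tiles are joined by a chain in which consecutive tiles share a ridge $Q$ of $\Phi$ whose relative interior lies in that of $W$. By (G2), $Q$ lies in no ridge of another function. By (G3), it lies in a wall of exactly one other function $\varphi_j$. Near a relative interior point of $Q$ we therefore see two crossing hyperplanes. Let $u_i$ and $u_j$ be the jumps of $\nabla\varphi_i$ and $\nabla\varphi_j$ across them. Let $w_i',w_i''$ and $w_j',w_j''$ be the weights of their halves. The loop relation reads $(w_i'-w_i'')u_i\pm(w_j'-w_j'')u_j=0$. As $u_i$ and $u_j$ are linearly independent, $w_i'=w_i''$.

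\medskip\noindent{\it Step 2: Walls of $\varphi_i$ which share a ridge have the same weight.} By (G2), the ridge has a relative interior point lying on no wall of the other functions. By (G1), exactly three walls meet there. The three jumps of $\nabla\varphi_i$ are the sides of a non-degenerate triangle, so up to a scalar their only linear relation is that their sum vanishes. The loop relation then makes the three weights equal.

\medskip\noindent{\it Step 3: Conclusion.} The boundary of a cell which is not a slab is a connected $(d-1)$-dimensional manifold. It remains connected when the faces of dimension at most $d-3$ are removed. By Step 2, all walls of one cell have the same weight. Any two cells of $\varphi_i$ are joined by a chain of cells sharing walls, so all walls of $\varphi_i$ have a common weight $w_i$. The gradient of the piecewise affine function $f-\sum_iw_i\varphi_i$ has no jumps, so it is a constant $c$. Hence $v=\sum_i(2w_i-p_i)x_i+2c$. \qed

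\subsubsection{Proof of Theorem \ref{thm:generic}}

The wall between two cells is normal to the difference of the corresponding atoms. Almost surely no three atoms of a cloud are collinear, which excludes slabs. Almost surely no two walls of different clouds are parallel, which gives the first half of (G2).

\medskip\noindent{\it The case $d\geq3$.} The atoms whose cells contain a given ridge are coplanar. Almost surely no four atoms are coplanar, so (G1) holds. If the second half of (G2) or (G3) failed, a difference of two atoms of one cloud would lie in the span of two differences taken from the other clouds. This has probability zero.

\medskip\noindent{\it The case $d=2$.} We prove two facts about a single cloud with $m\geq3$ atoms and weights $q$.
\begin{itemize}
\item[(a)] Almost surely no point lies in four cells.
\item[(b)] A given point $z_0$ almost surely lies on no wall.
\end{itemize}
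Fact (a) gives (G1). To obtain (G2) and (G3), condition on all clouds but one, and apply (b) to their finitely many ridges and wall crossings.

Let $\mathcal U$ be the open set of $y=(y_1,\ldots,y_m)$ with no three points collinear. For $\psi\in\R^m$, taken modulo constants, put $\ell_j(z)=\langle y_j,z\rangle-\psi_j$. Let $G_j(y,\psi)$ be the $\rho$-measure of the cell $\{\ell_j=\max_l\ell_l\}$, and let $W_{jl}$ be the intersection of cells $j$ and $l$. The lines bounding a cell are pairwise non-parallel. Hence $G$ is $C^1$, with first variation
\begin{equation}\label{eq:variation}
\dot G_j=\sum_{l\neq j}\int(\dot\ell_j-\dot\ell_l)\,\mathrm d\eta_{jl}.
\end{equation}
Here $\eta_{jl}=\eta_{lj}$ is length measure on $W_{jl}$, weighted by the Gaussian density and divided by $|y_j-y_l|$. This is the usual formula of semi-discrete transport; compare \citet{KMT19} and \citet{GKL19}.

On $\mathcal M=\{G=q\}$, the derivative of $G$ in $\psi$ is minus the Laplacian of a connected weighted graph. By the implicit function theorem and the uniqueness of the optimal map, $\mathcal M$ is the graph of a $C^1$ function $\psi(y)$ on $\mathcal U$.

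Each exceptional event is contained in the zero set of one of finitely many smooth functions $F(y,\psi)$. For (b), with $z_0\in W_{12}$ say, take $F=\ell_1(z_0)-\ell_2(z_0)$. For (a), with cells $1,\ldots,4$ meeting at a point $z_0$, let $\gamma(y)$ be the solution of $\sum_{j\leq4}\gamma_j=0$, $\sum_{j\leq4}\gamma_jy_j=0$ and $\gamma_4=1$. Take $F=\sum_{j\leq4}\gamma_j(y)\ell_j(z)$, which does not depend on $z$. Since the four values $\ell_j(z_0)$ are equal, the variation of $\gamma$ does not contribute to that of $F$. So in both cases, at an exceptional configuration,
\[
\dot F=\sum_j\gamma_j\dot\ell_j(z_0),
\]
where $\gamma\neq0$, and $\gamma_j\neq0$ only if $z_0$ lies on the boundary of cell $j$. We show that $\dot F$ does not vanish on the tangent space of $\mathcal M$. The exceptional $y$ then lie in finitely many $C^1$ hypersurfaces, which proves (a) and (b).

Suppose it does vanish. Then $\dot F=\sum_j\beta_j\dot G_j$ for some multipliers $\beta_j$. The affine functions $\dot\ell_j$ are arbitrary, so \eqref{eq:variation} gives
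\begin{equation}\label{eq:multiplier}
\gamma_jh(z_0)=\sum_{l\neq j}(\beta_j-\beta_l)\int h\,\mathrm d\eta_{jl}\quad\text{for all $j$ and all affine $h$.}
\end{equation}
Let $S$ be the set of indices where $\beta$ is maximal. Since $\gamma\neq0$, $S$ is a proper subset. Let $j\in S$ share a wall with a cell outside $S$. The right side of \eqref{eq:multiplier} is then integration against a non-zero positive measure on the boundary of cell $j$. Taking $h=1$ gives $\gamma_j>0$. Thus $z_0$ is a boundary point of cell $j$ and is the barycentre of that measure. A supporting line of the cell at $z_0$ must carry the whole measure. Hence the measure lives on a single wall, and $z_0$ is in the relative interior of that wall.

It follows that exactly one wall separates the cells in $S$ from the others. This wall must be a whole line, with direction $e$ say. Since $\ell_j\geq\ell_l$ along this line, $\langle y_j-y_l,e\rangle=0$ for every $l$. So all atoms are collinear, which is a contradiction. \qed

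\subsection{Proofs from Section \ref{sec:limit}}

\begin{lemma}\label{lem:sets}
Assume Condition \ref{cond:data}.
\begin{itemize}
\item[(i)] In Lemma \ref{lem:compact}, suppose that $C_n\subset X$ and $0\in\operatorname{int}\Theta$. Then $U$ is an isometry, and there are $a$ and $c$ as in Definition \ref{def:reweight} such that
\begin{equation}\label{eq:rep}
\Theta\subset\Theta_a\quad\text{and}\quad U\theta=\E[\langle a(\x),\theta\rangle\x]+c\theta\quad\text{for all }\theta\in\R^k.
\end{equation}
\item[(ii)] If $R$ is a reweighting set of order $k$ for $\mu$, then $\limsup_nV_k(\mu_n)\leq J(R;\mu)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By convexity, $\Theta_n$ contains a fixed ball of radius $r>0$ about $0$ for all large $n$. Apply Theorem \ref{thm:rigidity}(i) to the images under $rU_n$ of the coordinate vectors. We obtain $a_n:\mathrm{supp}(\mu_n)\to\R^k$ and a linear map $c_n$ with
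\[
\xb_n+U_n\theta=\int(1+\langle a_n(x),\theta\rangle)\,x\,\mathrm d\mu_n(x)+c_n\theta,\qquad\theta\in\R^k.
\]
By Theorem \ref{thm:rigidity}(ii), $1+\langle a_n,\theta\rangle\geq0$ for $\theta\in\Theta_n$. Hence $|a_n|\leq1/r$, and so $(c_n)$ is bounded.

Along a further subsequence $c_n\to c$, and the law of $(x,a_n(x))$ under $\mu_n$ converges weakly to that of a pair $(\x,\mathbf a)$. The norms $\|x\|$ are uniformly integrable under $(\mu_n)$. By Skorokhod's representation, $U_n\theta\to\E[\langle\mathbf a,\theta\rangle\x]+c\theta$ in norm, so $U$ is an isometry. Each $\theta\in\Theta$ is a limit of points of $\Theta_n$, whence $1+\langle\mathbf a,\theta\rangle\geq0$ almost surely. Now take $a(\x)=\E[\mathbf a\mid\x]$.

(ii) Let $R$ be given by $(a,c)$. Let $(\x,\x_n)$ be an optimal coupling of $\mu$ and $\mu_n$, and put $a_n(\x_n)=\E[a(\x)\mid\x_n]$. Then $\Theta_a\subset\Theta_{a_n}$, and
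\[
\E[(1+\langle a_n(\x_n),\theta\rangle)\x_n]=\E[(1+\langle a(\x),\theta\rangle)\x_n]\longrightarrow\E[(1+\langle a(\x),\theta\rangle)\x].
\]
So the reweighting sets $R_n\in CC_{\xb_n,k}(X)$ given by $(a_n,c)$ satisfy $\limsup_n\dist(x,R_n)\leq\dist(x,R)$ for every $x$. Since $\dist(x,R_n)\leq\|x-\xb_n\|$, the reverse Fatou lemma and \eqref{eq:lip} finish the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:limit}}

Define $\widetilde V(\mu)$ at first as an infimum. Cut a first CPC $C$ of $\mu$ at $\xb$ into two pieces $C^\pm\in\Sg(\mu)$. For every $x$, the gain $\|x-\xb\|^2-\dist^2(x,C)$ is the sum of the gains of $C^+$ and $C^-$, one of which is zero. This proves \eqref{eq:half}. In particular $\widetilde V(\mu)<TV$.

A segment $[\xb,y]\subset X$ is the limit of the feasible segments $[\xb_n,y]$, and a ray from $\xb$ is an increasing union of such segments. Together with Lemma \ref{lem:sets}(ii), this gives $\limsup_nV_1(\mu_n)\leq\widetilde V(\mu)$.

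Apply Lemma \ref{lem:compact} to any subsequence of the first CPCs $C_n$, and call the limit set $C$. If $0$ is an endpoint of $\Theta$, then $\xb$ is an endpoint of $C$. Otherwise $C$ lies in a reweighting set by Lemma \ref{lem:sets}(i). In both cases $C\in\Sg(\mu)$, so along the extracted subsequence
\[
\widetilde V(\mu)\leq J(C;\mu)\leq\lim_nV_1(\mu_n)\leq\widetilde V(\mu).
\]
This proves \eqref{eq:limit} and shows that $C$ is a minimizer. Equality in \eqref{eq:compact} gives $\|U\theta_\x\|=|\theta_\x|$ almost surely. Since $\widetilde V(\mu)<TV$, we have $\theta_\x\neq0$ with positive probability. So $U$ is an isometry, and the weak convergence of $U_n$ is convergence in norm. \qed

\subsubsection{Proof of Theorem \ref{thm:criterion}}

Suppose first that $\Pi_C\x$ is constant on each set of a partition $A_0,\ldots,A_j$ into sets of positive measure, with $j\leq k$. Let $a$ have coordinates $\mathbf 1_{A_l}-\mu(A_l)$ for $1\leq l\leq j$, padded with zeros, and let $c=0$. Each function $\mathbf 1_{A_l}/\mu(A_l)$ has the form $1+\langle a,\theta\rangle$. So the reweighting set $R$ contains the conditional means $\E[\x\mid A_l]$, and $J(R;\mu)\leq J(C;\mu)=V_k(\mu)$. Consistency follows from Lemma \ref{lem:sets}(ii) and \eqref{eq:lsc}.

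Conversely, suppose $V_k(\mu_n)\to V_k(\mu)$ along some subsequence. Apply Lemma \ref{lem:compact} to global CPCs of $\mu_n$. The limit set $C$ is then a global CPC of $\mu$. In view of \eqref{eq:lsc}, it suffices to show that $\Pi_C\x$ takes at most $k+1$ values.

By Lemma \ref{lem:span}, $\dim C=k$, so $U$ is injective. In case (A), optimality forces $C$ to lie in the Euclidean principal subspace and to contain the Euclidean projection of $\x$ almost surely. This projection has mean $\xb$ and non-degenerate covariance, so $\xb$ is a relative interior point of $C$. In case (B) this is assumed. Hence $0\in\operatorname{int}\Theta$. By Lemma \ref{lem:sets}(i), $U$ is an isometry and \eqref{eq:rep} holds.

\medskip\noindent{\it Step 1: We show that}
\begin{equation}\label{eq:euclid}
s=U^*(\x-\xb)\in\Theta\ \text{ a.s.},\qquad U\R^k\subset L.
\end{equation}
In case (A) this has just been observed. Assume (B). The orthogonal projection of $H$ which removes the constant part maps $X$ into $X$, and it fixes $\x$ and $\xb$. Applied to $C$, it would strictly decrease $J$ unless $\Pi_C\x$ is almost surely centred. So $c\theta_\x=0$ almost surely, and $c=0$ by Lemma \ref{lem:span}.

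For centred Lipschitz gradient fields, the Gaussian covariance identity reads
\[
\langle\nabla\varphi,\nabla\phi\rangle=\int_0^1\E\operatorname{tr}\big(\nabla^2\varphi(Z)\nabla^2\phi(Z_r)\big)\,\mathrm dr,
\]
where $Z$ and $Z_r$ are standard Gaussian vectors with correlation $r$. For $\mu$-almost every $x$ it gives $\|x\|,\|\xb\|\leq\kappa\sqrt d$ and $\langle x,\xb\rangle\geq d/\kappa^2$. By \eqref{eq:rep}, $y=\Pi_Cx$ equals $\E[w\,\x]$ for a weight $w\geq0$ depending on $x$. The inequality $\langle x-y,\xb-y\rangle\leq0$ yields
\[
d/\kappa^2\leq\langle x,\xb\rangle\leq\langle y,x+\xb\rangle\leq2\kappa^2d\,\E w.
\]
So the potential of $y$ has Hessian at least $\frac12\kappa^{-5}I$. Consequently $y$ stays in $X$ when we add any gradient field with Lipschitz constant at most $\frac12\kappa^{-5}$.

By \eqref{eq:rep}, the range of $U$ consists of Lipschitz gradient fields. Thus $y$ is a relative interior point of the section $X\cap(\xb+U\R^k)$. This section contains $C$, so it is also optimal and gives the same projections almost surely. Therefore $\Pi_C\x$ is the projection onto the affine space, that is, $\theta_\x=s\in\Theta$.

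The range of $D=(I-UU^*)\Sigma U$ also consists of Lipschitz gradient fields, and $s$ is bounded. So for small $\epsilon>0$ the points $\xb+(U+\epsilon D)s$ lie in $X$ almost surely. They lie in an affine space through $\xb$ of dimension at most $k$, whence
\[
V_k(\mu)\leq\E\|\x-\xb-(U+\epsilon D)s\|^2=V_k(\mu)-2\epsilon\operatorname{tr}(D^*D)+O(\epsilon^2).
\]
Thus $D=0$, which means $\Sigma U=U\,\E[ss^\top]$. The last matrix is invertible by Lemma \ref{lem:span}. So the range of $U$ lies in that of $\Sigma$, which proves \eqref{eq:euclid}.

\medskip\noindent{\it Step 2: The scores take at most $k+1$ values.} The argument is a finite rank version of the fact that Markov projections are conditional expectations \citep{D65}. By \eqref{eq:rep} and \eqref{eq:euclid},
\[
\langle\E a,\theta\rangle\xb+c\theta=U\theta-\E[\langle a,\theta\rangle(\x-\xb)]\in L.
\]
Transversality gives $\E a=0$ and $c=0$. Applying $U^*$, we obtain $\E[\langle a,\theta\rangle s]=\theta$ for all $\theta$.

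Let $s'$ be a copy of $s$ independent of $\x$, and put $K=1+\langle a(\x),s'\rangle$. Since $s'\in\Theta\subset\Theta_a$, we have $K\geq0$ almost surely. Moreover,
\[
\E[K\mid\x]=1,\qquad\E[K\mid s']=1,\qquad\E[Ks\mid s']=s'.
\]
Therefore $\E[K|s-s'|^2]=\E|s|^2+\E|s'|^2-2\E|s'|^2=0$, and $K=0$ almost surely on $\{s\neq s'\}$. For every bounded measurable $f$ it follows that
\[
f(s')=\E[Kf(s)\mid s']=\E f(s)+\big\langle\E[f(s)a(\x)],s'\big\rangle\quad\text{a.s.}
\]
So every bounded function of $s'$ is almost surely affine. The space of such functions has dimension at most $k+1$. Hence $s$, and with it $\Pi_C\x=\xb+Us$, takes at most $k+1$ values. \qed

\subsubsection{Proof of Proposition \ref{prop:geodesic}}

Here $\xb=I$, and $B$ is orthogonal to $I$ and to the constants. For $C\in\Sg(\mu)$, the coordinates $\langle y,B\rangle/\|B\|^2$ of its points $y$ fill an interval with endpoints $-v\leq0\leq u$, possibly infinite. We claim that
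\begin{equation}\label{eq:harmonic}
1/u+1/v\geq4.
\end{equation}
This is trivial if $u$ or $v$ is zero. Otherwise take points of $C$ with coordinates $u'>0$ and $-v'<0$. Then \eqref{eq:zonoid}, with $t=v'/(u'+v')$, gives $u'v'/(u'+v')=\E[hs]\leq\E s_+=\frac14$. This proves the claim.

Keeping only the coordinate along $B$, we have
\begin{equation}\label{eq:cubic}
J(C;\mu)\geq\tfrac16\|B\|^2\big[(1-u)_+^3+(1-v)_+^3\big].
\end{equation}
If $\min(u,v)\leq\frac13$, the bracket is at least $\frac8{27}>\frac14$. Otherwise we may increase $u$ until \eqref{eq:harmonic} is an equality, which lowers the bracket. Then $u,v\in(\frac13,1)$ and $\tau=u+v-1\in[0,\frac13]$, and the relation $u+v=4uv$ shows that the bracket equals $\frac14+\tau^2(\frac34-\tau)$. So $J(C;\mu)\geq\|B\|^2/24$, and equality requires $u=v=\frac12$.

In that case \eqref{eq:zonoid} holds for the endpoints of $C$ with $t=\frac12$ and $\E[hs]=\frac14$. This forces $h=\mathbf 1_{\{s>0\}}$, so the endpoints are $I\pm(\frac12B+2c)$. Equality in \eqref{eq:cubic} holds exactly when $c=0$. The middle half of the geodesic is therefore the unique minimizer in \eqref{eq:limit}, and $\widetilde V(\mu)=TV/8$. Its explained variation is $\E\min(s^2,\frac14)/\E s^2=\frac12$. Now apply Theorem \ref{thm:limit}. \qed

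\subsubsection{Proof of Proposition \ref{prop:direction}}

Let $B_1,B_2$ be orthonormal, symmetric and traceless, and let $\delta,\eta\in(0,\frac12)$. Let $s\in\R^2$ take the values $(\pm\eta^{-1/2},0)$ with probability $\eta/2$ each, and the values $(0,\pm b)$ with probability $(1-\eta)/2$ each, where $(1-\eta)b^2=\frac12+\delta$. Let $\mu$ be the law of $I+r(s_1B_1+s_2B_2)$, with $r>0$ so small that these matrices are positive definite. We measure lengths in units of $r$. The two variances are $1$ and $\frac12+\delta$, and the constraints are inactive. So $\mathbf p=\pm B_1$ and $TV-V_1(\mu)=1$.

Let $C\in\Sg(\mu)$. Project it orthogonally onto the plane of the data, which does not increase $J$, and let $(\cos\phi,\sin\phi)$ be the direction of the image. In \eqref{eq:zonoid} we may assume $t\geq\frac12$, and $|\E[hs]|=|\E[(h-\frac12)s]|\leq\frac12\E|s|$. So on one side of the mean the image has length at most $\E|s|\leq\sqrt2$. One of the two rare points lies on that side, and its gain is at most $2\sqrt2\,\eta^{-1/2}$. Hence
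\[
TV-J(C;\mu)\leq\tfrac12\cos^2\phi+\sqrt{2\eta}+(\tfrac12+\delta)\sin^2\phi=\tfrac12+\delta+\sqrt{2\eta}-\delta\cos^2\phi.
\]
On the other hand, take $t=\frac12$ and $h=\frac12(1+s_2/b)$ in \eqref{eq:zonoid}. This gives the segment with endpoints $(0,\pm(1-\eta)b)$, for which $TV-J=(\frac12+\delta)(1-\eta^2)$. Every minimizer in \eqref{eq:limit} therefore satisfies $\delta\cos^2\phi\leq\sqrt{2\eta}+\eta^2$, and the component of its unit direction along $B_1$ is at most $|\cos\phi|$ in absolute value. Choose $\delta<\epsilon/2$ and then $\eta$ small, and apply Theorem \ref{thm:limit}. \qed

\subsubsection{Proof of Proposition \ref{prop:iid}}

Let $\mu^\infty$ be the law of $A=I+sB$ in Proposition \ref{prop:geodesic}. Let $\mathcal G$ be an independent Poisson process on $\R^d$ with intensity $\tau$. Let $\mu^\tau$ be the law of the gradient of
\[
\varphi(z)=\max_{g\in\mathcal G}\big\{\langle Ag,z\rangle-\tfrac12\langle Ag,g\rangle\big\}.
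\]
Then $\nabla\varphi(z)=Ag(z)$, where $g(z)$ is the point of $\mathcal G$ nearest to $z$ in the norm $\langle A\cdot,\cdot\rangle^{1/2}$. Given $A$, the vector $g(z)-z$ is symmetric with second moment $O(\tau^{-2/d})$. So $\mu^\tau$ has mean $I$, and $\W(\mu^\tau,\mu^\infty)\to0$ as $\tau\to\infty$. The whole segment $[I-B,I+B]$ is feasible for $\mu^\tau$, and hence $V_1(\mu^\tau)\to0$.

After a linear change of variables, the cells of $\varphi$ form a Poisson--Voronoi tessellation. Its cells are bounded and each ridge lies in three of them \citep[Section 10.2]{SW08}, so (G1) holds. The tessellation is stationary, so shifting independent copies by independent Gaussian vectors does not change their joint law. Almost every such shift satisfies (G2) and (G3). Thus Condition \ref{cond:data} holds almost surely for the empirical measures $\mu^\tau_N$, and $V_1(\mu_N^\tau)\to\widetilde V(\mu^\tau)$.

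For each integer $\tau$, choose a realization $\nu_\tau$ of some $\mu_N^\tau$ which is in general position and for which both $\W(\nu_\tau,\mu^\tau)$ and $|V_1(\nu_\tau)-\widetilde V(\mu^\tau)|$ are less than $1/\tau$. Theorem \ref{thm:limit}, applied to $(\nu_\tau)$, shows that $\widetilde V(\mu^\tau)\to\widetilde V(\mu^\infty)$. The latter is one eighth of the total variation of $\mu^\infty$. Any sufficiently large $\tau$ gives the required law. \qed

\subsection{Proof of Theorem \ref{thm:line}}

The function $g_\xi$ has integral zero and $\|g_\xi\|^2\leq\frac14$. Since $\sigma$ is centred and independent of $(b,\xi)$, the constant function $1$ is an eigenvector of $\Sigma$ with eigenvalue $\frac52$. The other eigenvalues add up to at most $\frac18$.

We use the following remark twice. If the top eigenvalue is simple and the projections of the data onto the Euclidean principal line lie in $X$, then every first CPC is a segment of that line containing these projections.

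\medskip\noindent{\it The population.} Put $\overline g=\E g_\xi$, so that $\xb=\overline g/2$. The projections $\xb+(2-b)\sigma$ lie in $X$. So every first CPC is contained in the two-dimensional set $X\cap\mathrm{span}\{1,\overline g\}$. This set contains the points $(2-b)\sigma+b\overline g$, and therefore
\[
J(C_2;\mu)\leq\tfrac12\E\|g_\xi-\overline g\|^2\leq\tfrac12\E\|g_\xi-g_{1/2}\|^2\leq\tfrac12\E|\xi-\tfrac12|=\delta/4.
\]
This proves (i).

\medskip\noindent{\it The first empirical component.} All limits below hold almost surely. Let $(\lambda_N,p_N)$ be the top eigenpair of the empirical covariance operator, and let $t_i=\langle x_i-\xb_N,p_N\rangle$. With a suitable choice of sign, $\lambda_N\to\frac52$ and $p_N\to1$ in $H$. Since $X$ is bounded, $\max_{i\leq N}|t_i-(2-b_i)\sigma_i|\to0$. The eigenvalue equation gives
\begin{equation}\label{eq:pline}
\xb_N+\theta p_N=\frac1N\sum_{i=1}^N\Big(1+\frac{\theta t_i}{\lambda_N}\Big)x_i.
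\end{equation}
Let $|\theta|\leq\max_i|t_i|=2+o(1)$. The terms with $b_i=0$ are constant functions. Those with $b_i=1$ have weights at least $\frac15-o(1)$. So \eqref{eq:pline} is non-decreasing, with integral $\theta+o(1)$ and total increase $\frac12+o(1)$, and it lies in $X$ for large $N$. Hence every first CPC of $\mu_N$ is a non-degenerate segment of the line \eqref{eq:pline}, and $V_1(\mu_N)\to TV-\frac52=V_1(\mu)$. This proves (ii).

\medskip\noindent{\it The second empirical component.} For $y\in\mathrm{span}(X)$, let $j_i(y)$ be the jump of $y$ at $\xi_i$. Define the linear functionals
\[
M(y)=\int_0^1y,\qquad S(y)=\sum_{i\leq N:\,b_i=1}j_i(y),\qquad D(y)=\sum_{i\leq N:\,b_i=1}\sigma_ij_i(y).
\]
The $\xi_i$ are distinct, so \eqref{eq:pline} and the law of large numbers give
\[
(M,S,D)(\xb_N)\to(0,\tfrac12,0),\qquad(M,S,D)(p_N)\to(1,0,\tfrac15).
\]
Consider the affine map
\[
\Psi(y)=(S,D)\Big(y-\xb_N-\frac{M(y-\xb_N)}{M(p_N)}\,p_N\Big)=\Big(S(y)-\tfrac12,\ D(y)-\tfrac15M(y)\Big)+o(1),
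\]
where the error is uniform on $X$. It vanishes on the line \eqref{eq:pline}. If $C$ is as in (iii), then $\Psi(C)$ is therefore contained in a line through the origin of $\R^2$.

Suppose $C$ contained points $y_+$ and $y_-$ within distance $\frac1{10}$ of the constants $2$ and $-2$ respectively. A non-decreasing function which increases by $\Delta$ across $(\frac14,\frac34)$ has distance at least $\Delta/\sqrt8$ from every constant. Hence $|D(y_\pm)|\leq S(y_\pm)<0.3$, while $\pm M(y_\pm)\geq1.9$. For large $N$, the first coordinates of $\Psi(y_+)$ and $\Psi(y_-)$ are both negative, and their second coordinates have opposite signs. Two such points do not lie on a line through the origin.

So one of the constants $\pm2$ has distance more than $\frac1{10}$ from $C$. Each of them has $\mu$-measure $\frac14$, which proves (iii). The last assertion follows because $\delta/4<1/400$ and $J(\cdot;\mu)$ is continuous in the Hausdorff distance. \qed

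\subsection{Proof of Theorem \ref{thm:repair}}

Let $C^*$ be a global CPC of $\mu$ in $X$. For large $n$ the translate $C^*+\xb_n-\xb$ lies in $X_n$ and contains $\xb_n$. By \eqref{eq:lip}, $\limsup_nJ(C_n;\mu_n)\leq V_k(\mu)$.

Apply Lemma \ref{lem:compact} to any subsequence of $(C_n)$. A weak limit of points of $X_n$ satisfies every constraint defining $X$. So the limit set $C$ belongs to $CC_{\xb,k}(X)$, and $J(C;\mu)\geq V_k(\mu)$. It follows that equality holds in \eqref{eq:compact} and that $C$ is a global CPC. By \eqref{eq:lip}, $J(C_n;\mu)\to V_k(\mu)$.

Equality in \eqref{eq:compact} also gives $\xb+U\theta_\x=\Pi_C\x$ and $\theta_\x\in\ker(I-U^*U)$ almost surely. If $\dim L\geq k$, this kernel is all of $\R^k$ by Lemma \ref{lem:span}. Then $U$ is an isometry and $U_n\to U$ in norm. \qed

\end{document}
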